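\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\rng}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\fin}{\hspace*{\fill}\rule{1.3ex}{1.3ex}}

\begin{document}

\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\title{When Do Linear Ascending Constraints Solve the Signature Design Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The design of signatures for sum capacity in colored noise reduces to maximizing $\sum_m\log(1+y_m/\sigma_m^2)$ under linear ascending constraints, with the channels sorted by noise. The analytic concave utilities $f$ that can replace the logarithm in this reduction are determined. If $xf'(1+x)$ is nondecreasing, the reduction is exact. For every other $f$, the optimum value is not concave in the powers, and both the design problem and the choice of the best channel order are NP-hard. This includes the total mean squared error. When $f'(t)=t^{-\gamma}$ with $\gamma>1$, the optimum for a given spectrum is constructed explicitly. It mixes at most $\lceil\gamma\rceil-1$ channels at a time, and this bound is sharp. A fully polynomial approximation scheme for the design problem follows.
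\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{ASCENDING CONSTRAINTS AND SIGNATURE DESIGN}{ASCENDING CONSTRAINTS AND SIGNATURE DESIGN}

\section{Problem description}
\label{sec:problem}

The problem has the following ingredients:
\begin{itemize}
\item a real analytic utility $f:[1,\infty)\to\mathbb{R}$ with $f'>0$ and $f''<0$;
\item $L$ channels with noise variances $0<\sigma_1^2\le\cdots\le\sigma_L^2$, which form the diagonal matrix $\Sigma$;
\item $K\ge L$ users with powers $\alpha_1\ge\cdots\ge\alpha_K>0$.
\end{itemize}
User $k$ is given a unit vector $s_k\in\mathbb{R}^L$, its signature. A matrix of the form $A=\sum_k\alpha_ks_ks_k^T$ is called {\it admissible}. The {\it design problem} is to find
\begin{equation}
\label{eqn:design}
\mathcal{D}:=\max_{A\ \mathrm{admissible}}J(A),\qquad J(A):=\tr f\big(I+M(A)\big),
\end{equation}
where $M(A):=\Sigma^{-1/2}A\Sigma^{-1/2}$. For $f=\log$, $J$ is the sum capacity up to a constant factor. For $f(t)=-1/t$, $K-L-J$ is the total mean squared error of the best linear receivers.

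Let $\mathcal{Y}$ be the set of $y\in\mathbb{R}_+^L$ that obey the ascending constraints
\begin{equation}
\label{eqn:ascending}
\sum_{m=1}^ly_m\ge\sum_{m=1}^l\alpha_m\quad(1\le l<L),\qquad\sum_{m=1}^Ly_m=\sum_{m=1}^K\alpha_m.
\end{equation}
By the Schur--Horn theorem, a symmetric matrix is admissible if and only if its eigenvalues, in nonincreasing order, form a point of $\mathcal{Y}$; see \cite[Sec.~1]{FMP}. Every order $\pi$ of the channels gives a separable convex program, with value
\begin{equation}
\label{eqn:scalar}
\mathcal{V}_\pi:=\max_{y\in\mathcal{Y}}\ \sum_{m=1}^Lf\big(1+y_m/\sigma_{\pi(m)}^2\big).
\end{equation}
Sorting a point of $\mathcal{Y}$ keeps it in $\mathcal{Y}$. Hence $\mathcal{V}^*:=\max_\pi\mathcal{V}_\pi$ is the maximum of $J$ over the diagonal admissible matrices, and
\begin{equation}
\label{eqn:chain}
\mathcal{V}_{\id}\le\mathcal{V}^*\le\mathcal{D}.
\end{equation}

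Viswanath \& Anantharam \cite{VA} proved that the three values coincide for $f=\log$. They also asserted that their algorithm for $\mathcal{V}_{\id}$ is optimal for every $f$. Padakandla \& Sundaresan \cite[Sec.~3]{PS} pointed out that this assertion is false. Their own algorithm, which takes the functions in the order of their slopes at the origin, adapts to $f$ and does compute $\mathcal{V}_{\id}$. The correction raises a further question. {\it Once $f$ is not the logarithm, is $\mathcal{V}_{\id}$ still the quantity one should compute? If it is not, will another order of the channels do, and can that order be found?}

We show that the slope order solves the design problem exactly when $xf'(1+x)$ is nondecreasing, and that the problem is NP-hard in all other cases. Within the family $f'(t)=t^{-\gamma}$, the logarithm is the last utility for which the slope order always works, and the mean squared error is the last for which some order always works. Section \ref{sec:main} has the statements, Section \ref{sec:examples} some examples, and Section \ref{sec:proofs} the proofs.

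We have not found these questions in the literature. Later algorithms for ascending constraints \cite{AS,DSP,VJM} take the order as given. The closest results on the matrix side concern the objective $\tr f(\Sigma+A)$, which for $f=\log$ differs from $J$ by a constant. For that objective, Massey, Ruiz \& Stojanoff \cite{MRS} and Fickus, Marks \& Poteet \cite{FMP} compute a single matrix that is optimal for every concave $f$; see also Kleywegt et al.\ \cite{KMSX}. Our results show that neither this universality nor this tractability carries over to (\ref{eqn:design}). An unknown permutation also appears in the mean squared error problem of Hager, Liu \& Wong \cite{HLW}, who have one total power constraint and an optimum that is diagonal up to permutations.

\section{The Main Results}
\label{sec:main}

The following notation is used throughout.
\begin{itemize}
\item $\rng{i}{j}:=\{i,\ldots,j\}$ and $x_+:=\max(x,0)$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed with multiplicity. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\op}$ is the operator norm.
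\item We put
\[
u(x):=f(1+x),\qquad\psi(x):=xu'(x),\qquad q(x):=\frac{x\psi'(x)}{\psi(x)}=1+\frac{xu''(x)}{u'(x)}<1.
\]
The derivative of $t\mapsto u(e^t)$ is $\Psi(t):=\psi(e^t)$.
\item The {\it power utility} $f_\gamma$, $\gamma>0$, has $f_\gamma'(t)=t^{-\gamma}$. For $\gamma>1$, maximizing $J$ amounts to minimizing
\[
\mathcal{C}(A):=\tr\big(I+M(A)\big)^{1-\gamma}.
\]
In this case $\Psi$ rises strictly up to $t_*:=-\log(\gamma-1)$, falls strictly afterwards, and tends to $0$ at both ends. For $\tau\ge t_*$, let $\omega(\tau)\le t_*$ be the point with $\Psi(\omega(\tau))=\Psi(\tau)$.
\item A matrix has {\it blocks of size at most $d$} if it is block diagonal for some partition of the channels into sets of at most $d$ elements. $\Sigma_S$ is the restriction of $\Sigma$ to a set $S$ of channels.
\end{itemize}

The next algorithm is for $f_\gamma$ with $\gamma>1$. It finds the best matrix with a prescribed spectrum $y_1\ge\cdots\ge y_L>0$. We call $j$ the {\it rank} of $y_j$. In the algorithm and its analysis, {\it the channels are numbered from the noisiest}, and $\nu_1\ge\cdots\ge\nu_L$ are the logarithms of their variances. Put $p_j:=\log y_j$ and $D_j^l:=p_j-\nu_{j+l}$. For $l\in\rng{0}{L}$ let
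\[
P_l(\tau):=\{j\in\rng{1}{L-l}:D_j^l<\tau\},\qquad\Lambda_l(\tau):=\sum_{j\in P_l(\tau)}(\tau-D_j^l),
\]
and for $l\in\rng{1}{L}$ let
\[
\phi_l(\tau):=\tau-\omega(\tau)-\Lambda_{l-1}(\tau)+\Lambda_l(\tau),\qquad\Phi_l(s):=\int_{t_*}^s\phi_l(\tau)\,|\Psi'(\tau)|\,d\tau.
\]

\begin{algorithm}
\label{alg:spectrum}
{\rm
\begin{itemize}
\item {\bf Inputs}: $\gamma>1$, $\Sigma$, and $y_1\ge\cdots\ge y_L>0$.
\item {\bf Output}: a block diagonal matrix with spectrum $y$.
\item {\bf Step 1: Levels}. For $l\in\rng{1}{L}$, let $\tau_l$ be the least minimizer of $\Phi_l$ on $[t_*,\infty)$. Put $\tau_0\leftarrow\infty$, $\tau_{L+1}\leftarrow t_*$, and start at stage $l\leftarrow0$.
\item {\bf Step 2: Single channels}. For each $j\in P_l(\tau_l)\setminus P_l(\tau_{l+1})$, place the $1\times1$ block $y_j$ on channel $j+l$.
\item {\bf Step 3: Termination}. If $\tau_{l+1}=t_*$, {\bf stop}. Otherwise put $l\leftarrow l+1$.
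\item {\bf Step 4: Mixed channels}. Put
\[
R_l\leftarrow P_{l-1}(\tau_l)\setminus P_l(\tau_l),\qquad S_l\leftarrow\big(P_{l-1}(\tau_l)+l-1\big)\setminus\big(P_l(\tau_l)+l\big).
\]
On the channels $S_l$ place a block $e^{\tau_l}\Sigma_{S_l}-ww^T$ whose eigenvalues are $y_j$, $j\in R_l$. Return to {\bf Step 2}. \fin
\end{itemize}
}
\end{algorithm}

{\it Remarks}:
\begin{itemize}
\item Step 1 consists of $L$ separate minimizations in one variable.
\item Each pass through Step 4 gives up one direction. Its signal-to-noise ratio drops to $e^{\omega(\tau_l)}$, and the other directions of the block all get $e^{\tau_l}$. In exchange, every eigenvalue not yet placed moves to the next quieter channel.
\end{itemize}

Our first theorem covers general utilities. Call $f$ {\it efficiently computable} if, on each fixed compact interval, $f$, $f'$ and $f''$ can be evaluated to $b$ bits in time polynomial in $b$ and in the length of the argument. To {\it compute} a value means to find it within $2^{-b}$, given rational $\alpha$, $\Sigma$ and an integer $b$ in unary.

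\begin{thm}
\label{thm:dichotomy}
The following are equivalent.
\begin{itemize}
\item[(i)] $xf'(1+x)$ is nondecreasing on $[0,\infty)$.
\item[(ii)] $\mathcal{D}=\mathcal{V}_{\id}$ for all powers and noise variances.
\item[(iii)] $\mathcal{D}$ is a concave function of the ordered power vector $\alpha$, for all $K$ and $\Sigma$.
\end{itemize}
If (i) fails, then (ii) and (iii) fail already for $K=L=2$. If moreover $f$ is efficiently computable, then it is NP-hard to compute $\mathcal{D}$, and NP-hard to compute $\mathcal{V}^*$. This remains so when $K=L$ and $\sigma_L^2/\sigma_1^2$ is less than any fixed constant greater than $1$.
\end{thm}

For the power utilities on the hard side, we can still describe the optimum and approximate it.

\begin{thm}
\label{thm:blocks}
Let $f=f_\gamma$ with $\gamma>1$, and let $d:=\lceil\gamma\rceil-1$.
\begin{itemize}
\item Algorithm \ref{alg:spectrum} is well defined. Its output has blocks of size at most $d$ and minimizes $\mathcal{C}$ among all symmetric matrices with spectrum $y$.
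\item The design problem always has a solution with blocks of size at most $d$.
\item There is an instance with $K=L=d$ in which no solution splits into smaller blocks.
\end{itemize}
\end{thm}

\begin{thm}
\label{thm:fptas}
Fix a rational $\gamma>1$. Given rational $\alpha$, $\Sigma$ and $\eta\in(0,1)$, one can find an admissible $A$ with $\mathcal{C}(A)\le(1+\eta)\min\mathcal{C}$ in time polynomial in the input length and $1/\eta$.
\end{thm}

{\it Remark}: The degree of the polynomial grows with $\gamma$. The entries of $A$ are explicit expressions in square roots of rationals, and signatures are recovered from $A$ by any constructive form of the Schur--Horn theorem, such as \cite{DHST}. For the power utilities, the hardness in Theorem \ref{thm:dichotomy} therefore concerns high accuracy only.

For $f_\gamma$ we have $q(x)=1-\gamma x/(1+x)$, so (i) holds exactly when $\gamma\le1$. Theorems \ref{thm:dichotomy} and \ref{thm:blocks} thus settle both inequalities in (\ref{eqn:chain}).

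\begin{corollary}
Let $f=f_\gamma$.
\begin{itemize}
\item If $\gamma\le1$, then $\mathcal{V}_{\id}=\mathcal{D}$ always, so the algorithm of \cite{PS} solves the design problem.
\item If $1<\gamma\le2$, then $\mathcal{V}^*=\mathcal{D}$ always, but $\mathcal{V}_{\id}<\mathcal{V}^*$ can occur.
\item If $\gamma>2$, then $\mathcal{V}^*<\mathcal{D}$ can occur.
\end{itemize}
For every rational $\gamma>1$, both $\mathcal{V}^*$ and $\mathcal{D}$ are NP-hard to compute.
\end{corollary}

\section{Examples}
\label{sec:examples}

The first example shows how much the slope order can lose.

\begin{example}[Mean squared error]
Let $\gamma=2$, $\Sigma=\dg(1,n)$ and $\alpha=(n^2,n)$, with $n$ large.
\end{example}

Every $y\in\mathcal{Y}$ has $y_2\le n$, so the slope order gives $\mathcal{C}\ge1/2$. The opposite order with $y=\alpha$ gives $2/(n+1)$. The ratio is unbounded. Now add a channel of variance $n^3$ and a user of power $1$. Both monotone orders put $y_2\le n+1$ on the middle channel, and so have $\mathcal{C}\ge3/2-o(1)$. The order $(2,1,3)$ has $\mathcal{C}\le1+o(1)$. \fin

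In the second example no order is optimal.

\begin{example}[Mixing]
Let $\gamma=3$, $\Sigma=\dg(9,18)$ and $\alpha=(18,2)$.
\end{example}

In either order the cost is convex in $y_1\in[18,20]$ and has positive derivative at $18$. The best diagonal matrices therefore cost $\frac19+\frac{81}{100}>0.921$ and $\frac14+\frac{81}{121}>0.919$. The matrix
\[
A=\tfrac43\Sigma-ww^T=\begin{pmatrix}7&-\sqrt{55}\\-\sqrt{55}&13\end{pmatrix},\qquad w=(\sqrt5,\sqrt{11})^T,
\]
also has spectrum $(18,2)$. The eigenvalues of $M(A)$ are $4/3$ and $1/6$, so $\mathcal{C}(A)=45/49<0.919$. Since $\psi(4/3)=\psi(1/6)$, this block has the form used in Step 4. \fin

The last example is the hard instance for the mean squared error.

\begin{example}[Partition]
Let $\gamma=2$, and let $w_1,\ldots,w_n$ be positive integers. Take $N$ large, $\varepsilon=N^{-40}$ and $a_i=(n+1-2i)N^2$. There are $n$ strong users with powers $2(1+\varepsilon a_i)$, $n$ weak users with power $1/2$, and $2n$ channels with variances $1+\varepsilon(\frac25a_i\pm w_i)$.
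\end{example}

Here is an informal account of the proof in Section \ref{sec:proofDichotomy}. A strong user gains from a quiet channel, but takes that channel away from the weak users. For strong user $i$ the two effects balance at variance $1+\frac25\varepsilon a_i$, and two channels lie at equal distance from this value. Mixing them does not help, so the user has to choose one. The weak users water-fill the remaining channels. The total cost reaches its lower bound only when the choices cancel, that is, when $\sum_i\pm w_i=0$. \fin

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

We rely on the following classical facts; see \cite[Sec.~4.3]{HJ} and \cite[Chs.~3, 4, 9]{MO}. All matrices are real and symmetric.
\begin{itemize}
\item[(F1)] (Weyl.) If $A-A'$ has at most $l$ negative eigenvalues, then $\lambda_j(A)\ge\lambda_{j+l}(A')$. In particular, eigenvalues are monotone in the semidefinite order and $1$-Lipschitz in the operator norm.
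\item[(F2)] (A.~Horn.) If $A\succeq0$, then $\prod_{m\le l}\lambda_m(M(A))\le\prod_{m\le l}\lambda_m(A)/\sigma_m^2$ for all $l$.
\item[(F3)] If $c_1\ge y_1\ge c_2\ge\cdots\ge c_b\ge y_b$, then $\dg(c)-ww^T$ has spectrum $y$ for some $w\in\mathbb{R}^b$.
\item[(F4)] If $y$ weakly majorizes $x$, then $\sum g(x_m)\le\sum g(y_m)$ for nondecreasing convex $g$. If $y$ majorizes $x$, this holds for all convex $g$; for strictly convex $g$, equality then forces $y$ to be a permutation of $x$.
\end{itemize}

Write $z_l:=\sum_{m>l}y_m$ and $T_l:=\sum_{k>l}\alpha_k$. Then (\ref{eqn:ascending}) says that
\begin{equation}
\label{eqn:tails}
z_l\le T_l,\qquad l\in\rng{0}{L-1},
\end{equation}
with equality at $l=0$. If $y\ge0$ satisfies (\ref{eqn:tails}), equality at $l=0$ can be restored by raising $y_1$. By (F1), raising an eigenvalue of $A$ does not decrease $J(A)$. So the equality may be dropped without changing $\mathcal{D}$ or $\mathcal{V}_\pi$.

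The first lemma finds the two power levels of the hard instances.

\begin{lemma}
\label{lem:pair}
Suppose that $\psi$ is not nondecreasing. Then there are distinct $x_0,x_1>0$, one of them rational, such that $\psi(x_0)=\psi(x_1)$ and the numbers $q_j:=q(x_j)$ satisfy
\begin{equation}
\label{eqn:pair}
q_0>0,\qquad q_1\ne0,\qquad-\frac{q_0}{1-q_0}<q_1<q_0.
\end{equation}
\end{lemma}

\begin{proof}
The function $\chi:=\log\Psi$ is analytic on $\mathbb{R}$, and $\chi'(t)=q(e^t)$. As $t\to-\infty$ we have $\chi'\to1$ and $\chi\to-\infty$. Let $t_1:=\inf\{t:\chi'(t)<0\}$. Then $\chi$ increases strictly on $(-\infty,t_1]$, where $\chi'$ has finitely many zeros, and decreases strictly just after $t_1$. For $t>t_1$ with $\chi(t)<\chi(t_1)$, define $\omega(t)<t_1$ by $\chi(\omega(t))=\chi(t)$. This function is continuous. Outside a discrete set it is smooth, with $\chi'(\omega(t))>0$ and $\omega'(t)=\chi'(t)/\chi'(\omega(t))$.

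Suppose first that $\chi'\le0$ on $(t_1,\infty)$. The quantity $\omega-\chi(\omega)=-\log u'(e^\omega)$ is bounded for $\omega\le t_1$. Hence $t+\omega(t)-\chi(\omega(t))$ tends to infinity, and so has positive derivative on some interval. With $x_1=e^t$ and $x_0=e^{\omega(t)}$, this derivative equals $1+(1-q_0)q_1/q_0$. Thus (\ref{eqn:pair}) holds on a subinterval where $\chi'(t)\neq0$.

Otherwise, just after the first local minimum of $\chi$, there is an interval on which $\chi(t)<\chi(t_1)$ and both $\chi'(t)$ and $\chi'(\omega(t))$ are positive. If these two slopes agreed throughout the interval, $t-\omega(t)$ would be a positive constant there. By analyticity $\chi$ would be periodic, which it is not. So the slopes differ on a subinterval. Let $x_0$ be whichever of $e^t$ and $e^{\omega(t)}$ has the larger slope, and let $x_1$ be the other. Then $0<q_1<q_0$.

In both cases $t$ ranges over an interval, so $e^t$ can be taken rational.
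\end{proof}

The second lemma expands $J$ near white noise. Its implied constants depend only on $f$, $x_0$ and $x_1$, and not on the dimension.

\begin{lemma}
\label{lem:expansion}
Let $x_0\ne x_1$ and $\psi(x_0)=\psi(x_1)=1$. Let $L=2n$ and $\Sigma=I+\varepsilon E$. Suppose that, in an orthonormal eigenbasis of $A$ and with $n\times n$ blocks,
\[
A=\begin{pmatrix}x_1(I+\varepsilon B_1)&0\\0&x_0(I+\varepsilon B_0)\end{pmatrix},\qquad E=\begin{pmatrix}E_1&E_{10}\\E_{10}^T&E_0\end{pmatrix}.
\]
Put $B:=\dg(B_1,B_0)$ and $\delta:=\varepsilon\max(\|B\|_{\op},\|E\|_{\op})$. For small $\delta$,
\[
J(A)=nu(x_0)+nu(x_1)-\log\det\Sigma+\varepsilon\tr B-\frac{\varepsilon^2}{2}Q+O(n\delta^3),
\]
where $Q:=\|B\|^2-q_1\|B_1-E_1\|^2-q_0\|B_0-E_0\|^2$.
\end{lemma}

\begin{proof}
Up to an error $O(\delta^2)$ in operator norm, $M(A)$ has diagonal blocks $x_j(I+\varepsilon(B_j-E_j))$ and upper right block $-\varepsilon(x_0+x_1)E_{10}/2$. Conjugate it by the orthogonal matrix $\exp(\varepsilon\Omega)$, where
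\[
\Omega:=\frac{x_0+x_1}{2(x_0-x_1)}\begin{pmatrix}0&E_{10}\\-E_{10}^T&0\end{pmatrix}.
\]
Up to $O(\delta^2)$, this removes the off-diagonal blocks and preserves the diagonal ones. By (F1), the eigenvalues of $M(A)$ are $x_je^{\zeta_{ji}}$, where
\[
\zeta_{ji}=\varepsilon\lambda_i(B_j-E_j)+O(\delta^2),\qquad j\in\{0,1\},\ i\in\rng{1}{n}.
\]
Taylor's formula gives $u(x_je^\zeta)=u(x_j)+\zeta+q_j\zeta^2/2+O(|\zeta|^3)$. The linear terms add up exactly to
\[
\log\det(I+\varepsilon B)-\log\det\Sigma=\varepsilon\tr B-\frac{\varepsilon^2}{2}\|B\|^2-\log\det\Sigma+O(n\delta^3).
\]
The quadratic terms add up to $\frac{\varepsilon^2}{2}\sum_jq_j\|B_j-E_j\|^2+O(n\delta^3)$.
\end{proof}

The remaining three lemmas are for $f_\gamma$ with $\gamma>1$, in the notation of Algorithm \ref{alg:spectrum}.

\begin{lemma}
\label{lem:slope}
$-\omega'(\tau)\le\max(1,\gamma-1)$ for all $\tau>t_*$.
\end{lemma}

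\begin{proof}
Put $a:=\gamma-1$ and $c:=\max(1,a)$. Let $r:=q(e^{\omega(\tau)})\in(0,1)$ and $s:=-q(e^\tau)\in(0,a)$, so that $-\omega'(\tau)=s/r$. As a function of $t$, $q=(\log\Psi)'$ satisfies $dq/dt=-(1-q)(a+q)/\gamma$. Compute $\log\Psi(t_*)-\log\Psi(\tau)$ on each side of $t_*$, with $q$ as the variable of integration. This gives
\[
\int_0^r\frac{z\,dz}{(1-z)(a+z)}=\int_0^s\frac{z\,dz}{(1+z)(a-z)}=\int_0^{s/c}\frac{z\,dz}{(1/c+z)(a/c-z)}.
\]
For $0\le z<a/c$ we have $(1/c+z)(a/c-z)\le(1-z)(a+z)$, both when $a\le1$ and when $a\ge1$. Hence $s/c\le r$.
\end{proof}

The next inequality is a multiplicative one of Thompson--Freede type \cite{TF}. Its short proof follows the method of Li \& Mathias \cite{LM}. Sums like $\Lambda_l$ also appear in \cite[Thm.~1]{FMP}.

\begin{lemma}
\label{lem:shift}
Let $A$ have spectrum $y$, and let $t_1\le\cdots\le t_L$ be the logarithms of the eigenvalues of $M(A)$. Then $\sum_{i>l}(\tau-t_i)_+\ge\Lambda_l(\tau)$ for all $l\in\rng{0}{L}$ and all $\tau$.
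\end{lemma}

\begin{proof}
Form $M'$ from $M(A)$ by replacing $e^{t_i}$ with $\max(e^{t_i},e^\tau)$ for every $i>l$. Put $A':=\Sigma^{1/2}M'\Sigma^{1/2}$. Then $A'\succeq A$, and $A'-e^\tau\Sigma$ has at most $l$ negative eigenvalues. By (F1), $\log\lambda_j(A')-p_j$ is nonnegative for every $j$, and is at least $\tau-D_j^l$ for $j\le L-l$. These differences add up to $\log\det A'-\log\det A=\sum_{i>l}(\tau-t_i)_+$.
\end{proof}

\begin{lemma}
\label{lem:runs}
For $l\in\rng{1}{L}$ and $\tau\in\mathbb{R}$, write $P:=P_{l-1}(\tau)$, $P':=P_l(\tau)$, and
\[
U_l(\tau):=\bigcup_{j\in P}\,(p_j,\ \nu_{j+l-1}+\tau).
\]
Put $b:=|P|-|P'|$. Then the following hold.
\begin{itemize}
\item $P'\subseteq P$ and $P'+1\subseteq P$. Each of $P$ and $P'$ is a union of at most $b$ integer intervals.
\item $U_l(\tau)$ has $b$ components. Their left ends are $p_j$ for $j\in P\setminus P'$. Their right ends are $\nu_i+\tau$ for $i\in(P+l-1)\setminus(P'+l)$.
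\item $U_l(\tau)$ has length $\Lambda_{l-1}(\tau)-\Lambda_l(\tau)$, and it shrinks as $l$ grows.
\end{itemize}
\end{lemma}

\begin{proof}
For $j\in\rng{1}{L-l+1}$, the interval $(p_j,\nu_{j+l-1}+\tau)$ is nonempty exactly when $j\in P$. Both of its ends are nonincreasing in $j$. Intervals $j$ and $j+1$ meet in $(p_j,\nu_{j+l}+\tau)$, which is nonempty exactly when $j\in P'$. If $j\notin P'$, the point $p_j$ separates the intervals with index at most $j$ from the later ones.

The components therefore correspond to the runs $\rng{i}{j}\subseteq P$ with $\rng{i}{j-1}\subseteq P'$ and $i-1,j\notin P'$. These runs partition $P$, and such a run covers $(p_j,\nu_{i+l-1}+\tau)$. The length it covers is the sum of the lengths of its intervals minus the lengths of the consecutive overlaps. Finally, these overlaps make up $U_{l+1}(\tau)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dichotomy}}
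\label{sec:proofDichotomy}

Under (i), $u(e^t)$ is increasing and convex in $t$. For positive definite $A$, (F2) and (F4) give $J(A)\le\sum_mu(\lambda_m(A)/\sigma_m^2)$. By continuity the same holds for singular $A$. Hence $\mathcal{D}\le\mathcal{V}_{\id}$, which is (ii). Next, $\mathcal{V}_{\id}$ is concave in $\alpha$, because the objective is concave and the constraints are jointly linear in $(y,\alpha)$. This is the convexity of the value function proved in \cite{PS}. So (ii) implies (iii), for each fixed $K$ and $L$.

From now on suppose that (i) fails. One family of instances will give both the failure of (iii) and the hardness.

\medskip
{\it The instances}. Take $x_0,x_1$ from Lemma \ref{lem:pair}, and scale $f$ so that $\psi(x_0)=\psi(x_1)=1$. Define
\[
C:=\frac{q_0}{1-q_0},\qquad\kappa:=C-q_1,\qquad\rho:=-\frac{q_1}{\kappa},\qquad\mu:=1-q_1-\kappa\rho^2=\frac{q_0-q_1}{(1-q_0)\kappa}.
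\]
By (\ref{eqn:pair}), the numbers $C$, $\kappa$, $\mu$ and $C+q_1$ are strictly positive, and $\rho\ne0$.

Let $w_1,\ldots,w_n$ be positive integers, and let $h\in\{-1,0,1\}$. Call $(w,h)$ {\it solvable} if $h=\sum_i\pm w_i$ for some choice of signs. Let $N\ge n+\sum_iw_i$ be an integer that exceeds a large constant depending only on $f,x_0,x_1$. Put
\[
\varepsilon:=N^{-40},\qquad a_i:=(n+1-2i)N^2.
\]
The instance has $K=L=2n$. There are $n$ users with powers $x_1(1+\varepsilon a_i)$, and $n$ users with the common power $x_0(1+\varepsilon Ch/n)$. The noise is $\Sigma=I+\varepsilon E$, where $E$ is diagonal with entries $\rho a_i\pm w_i$. Note that $\sum_ia_i=0$, $\tr E=0$ and $\|E\|_{\op}=O(N^3)$. Put
\[
J_0:=nu(x_0)+nu(x_1)-\log\det\Sigma-\frac{\varepsilon^2}{2}\big(\mu\|a\|^2+\kappa\|w\|^2-C\|E\|^2\big),
\]
which does not depend on $h$. We shall prove that
\begin{align}
\label{eqn:yes}
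\mathcal{V}^*&\ge J_0+\varepsilon Ch-\varepsilon^2N^{-10}&&\mbox{if $(w,h)$ is solvable,}\\
\label{eqn:no}
\mathcal{D}&\le J_0+\varepsilon Ch-\varepsilon^2N^{-9}/3&&\mbox{if it is not.}
\end{align}

\medskip
{\it The spectrum of an optimal matrix}. Let $A$ be admissible, with ordered spectrum $y$. Each $\lambda_m(M(A))$ lies between $y_m/\sigma_L^2$ and $y_m/\sigma_1^2$. Since $u'\le u'(0)$ and $\sum y_m=O(N)$, we get $J(A)=\sum u(y_m)+O(\varepsilon N^4)$. If $A$ is optimal, comparison with $\dg(\alpha)$ gives $\sum u(\alpha_m)-\sum u(y_m)\le O(\varepsilon N^4)$. Summation by parts and (\ref{eqn:ascending}) give $\sum u'(\alpha_m)(y_m-\alpha_m)\le0$. Hence
\[
\sum_m\big[u(\alpha_m)+u'(\alpha_m)(y_m-\alpha_m)-u(y_m)\big]\le O(\varepsilon N^4).
\]
Because $u''<0$, each bracket is at least a positive constant times $\min(1,(y_m-\alpha_m)^2)$. Thus $|y_m-\alpha_m|=O(\sqrt\varepsilon N^2)$. So an optimal $A$ has the form in Lemma \ref{lem:expansion}, with
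\begin{equation}
\label{eqn:delta}
\delta=O(N^{-18}).
\end{equation}

\medskip
{\it A sum of squares}. Consider any admissible $A$ of that form satisfying (\ref{eqn:delta}). Write $B_1=\dg(b)$ with $b_1\ge\cdots\ge b_n$, and let $v_1,\ldots,v_n$ be the corresponding unit eigenvectors of $A$. Put $Z_l:=\sum_{i\le l}(b_i-a_i)$ and $\Delta:=Z_n=\tr B_1$. The equality in (\ref{eqn:ascending}) reads
\begin{equation}
\label{eqn:trace}
\tr B_0=Ch-(x_1/x_0)\Delta.
\end{equation}
For $l\in\rng{0}{n}$, the inequalities in (\ref{eqn:ascending}) give $Z_l\ge0$ if $x_1>x_0$, and $Z_l\ge\Delta$ if $x_1<x_0$. In particular $\Delta\ge0$ in the first case and $\Delta\le0$ in the second. In both cases,
\begin{equation}
\label{eqn:Z}
Z_l\ge-|\Delta|,\qquad\tr B=Ch-|1-x_1/x_0|\,|\Delta|.
\end{equation}

The key identity is
\begin{align*}
Q+C\|E\|^2={}&\mu\|b\|^2+\kappa\sum_i\|(E-\rho b_iI)v_i\|^2\\
&+(C+q_1)\|E_{10}\|^2+(1-q_0)\|B_0+CE_0\|^2.
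\end{align*}
To verify it, substitute
\[
\|E\|^2=\|E_1\|^2+2\|E_{10}\|^2+\|E_0\|^2,\quad\sum_i\|(E-\rho b_iI)v_i\|^2=\|E_1-\rho B_1\|^2+\|E_{10}\|^2,
\]
and compare coefficients. Lemma \ref{lem:expansion} now becomes
\begin{equation}
\label{eqn:JX}
J(A)=J_0+\varepsilon Ch-\frac{\varepsilon^2}{2}X+O(n\delta^3),
\end{equation}
where
\begin{align*}
X:={}&\frac2\varepsilon|1-x_1/x_0|\,|\Delta|+\mu\big(\|b\|^2-\|a\|^2\big)+\kappa\sum_i\big(\|(E-\rho b_iI)v_i\|^2-w_i^2\big)\\
&+(C+q_1)\|E_{10}\|^2+(1-q_0)\|B_0+CE_0\|^2.
\end{align*}

We bound the second and third terms of $X$ from below. Let $H:=\sum_i|b_i-a_i|$, so that $H\le2\sum_{l<n}|Z_l|+|\Delta|$. By (\ref{eqn:Z}), $Z_l\ge|Z_l|-2|\Delta|$. Summation by parts gives
\[
\langle a,b-a\rangle=2N^2\sum_{l<n}Z_l+a_n\Delta\ge N^2H-5N^3|\Delta|,
\]
and therefore
\[
\|b\|^2-\|a\|^2\ge\|b-a\|^2+2N^2H-10N^3|\Delta|.
\]
Next put $r_i:=\|(E-\rho a_iI)v_i\|$. Two eigenvalues of $E$ lie at distance $w_i$ from $\rho a_i$, and all others lie at distance at least $2|\rho|N^2-N\ge2N$. So $r_i\ge w_i$. The inequality $s^2-w_i^2\ge2w_i(s-w_i)$ and the triangle inequality give
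\[
\|(E-\rho b_iI)v_i\|^2-w_i^2\ge2(r_i-w_i)-2N|\rho|\,|b_i-a_i|.
\]
For large $N$ we have $\mu N^2\ge\kappa|\rho|N$, and the first term of $X$ is at least $(10\mu N^3+1)|\Delta|$. Hence
\begin{equation}
\label{eqn:X}
\begin{split}
X\ge{}&|\Delta|+\mu\|b-a\|^2+2\kappa\sum_i(r_i-w_i)\\
&+(C+q_1)\|E_{10}\|^2+(1-q_0)\|B_0+CE_0\|^2.
\end{split}
\end{equation}
Every term on the right is nonnegative.

\medskip
{\it Proof of (\ref{eqn:yes})}. Choose signs with $\sum\pm w_i=h$. Let $v_i$ be the coordinate vector on which $E$ equals $\rho a_i\pm w_i$, with the chosen sign. Then $E_{10}=0$ and $\tr E_0=-h$. Take $b=a$ and $B_0=-CE_0$. The $n$ eigenvalues near $x_0$ have the same sum as the $n$ equal powers, and so majorize them. The other $n$ eigenvalues equal the other powers. Majorization is preserved by concatenation, so this diagonal matrix is admissible. It has $X=0$ and $\delta=O(\varepsilon N^3)$, and (\ref{eqn:JX}) gives (\ref{eqn:yes}).

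\medskip
{\it Proof of (\ref{eqn:no})}. We first show that $X\le N^{-9}$ forces $(w,h)$ to be solvable. In that case, by (\ref{eqn:X}), each of
\[
|\Delta|,\qquad r_i-w_i,\qquad\|E_{10}\|^2,\qquad\|B_0+CE_0\|^2
\]
is $O(N^{-9})$. Thus $r_i^2-w_i^2=O(N^{-8})$. Let $\bar v_i$ be the projection of $v_i$ on the plane where $E$ has the eigenvalues $\rho a_i\pm w_i$. Then $r_i^2-w_i^2\ge3N^2\|v_i-\bar v_i\|^2$, so $\|v_i-\bar v_i\|=O(N^{-5})$. For $i\ne j$ we have $\bar v_j^TE\bar v_i=0$, and hence $v_j^TEv_i=O(N^{-2})$.

Put $e_i:=v_i^TEv_i-\rho a_i$. Expanding $(E-\rho a_iI)v_i$ in the eigenbasis of $A$ gives
\[
0\le r_i^2-e_i^2\le\sum_{j\ne i}(v_j^TEv_i)^2+\|E_{10}\|^2=O(N^{-3}).
\]
Since $w_i\ge1$, it follows that $|e_i|=w_i+O(N^{-3})$. On the other hand, (\ref{eqn:trace}) gives
\[
\sum_ie_i=-\tr E_0=\frac{\tr B_0-\tr(B_0+CE_0)}{C}=h+O(N^{-4}).
\]
So the integer $\sum_i\operatorname{sign}(e_i)w_i-h$ is $O(N^{-2})$, and must be zero.

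Now let $(w,h)$ be unsolvable, and let $A$ be optimal. Then $X>N^{-9}$. By (\ref{eqn:X}), $\delta^2=O(\varepsilon^2(N^6+X))$. Together with (\ref{eqn:delta}), this gives
\[
n\delta^3=O\big(\varepsilon^2(N^{-11}+N^{-17}X)\big)=O(\varepsilon^2N^{-2}X).
\]
So (\ref{eqn:JX}) yields $J(A)\le J_0+\varepsilon Ch-\varepsilon^2X/3$, and (\ref{eqn:no}) follows.

\medskip
{\it Conclusion}. Take $n=1$ and $w_1=1$. Then $h=\pm1$ is solvable and $h=0$ is not. The power vector for $h=0$ is the midpoint of the other two. By (\ref{eqn:yes}) and (\ref{eqn:no}), its value $\mathcal{D}$ is strictly below the average of theirs. So (iii) fails for $K=L=2$, and hence so does (ii).

For general $n$ and $h=0$, solvability is the NP-complete problem {\sc Partition} \cite{GJ}. Let $f$ be efficiently computable. One of $x_0,x_1$ is a fixed rational number, and the other is a simple root of $\psi(x_0)=\psi(x_1)$. So the data of the instance, and $J_0$, can be computed within $\varepsilon^3$ in time polynomial in $n$ and $\log N$.

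Rounding the data in this way changes $\mathcal{D}$ and $\mathcal{V}^*$ by $O(N\varepsilon^3)$. Indeed, an optimal matrix for either set of data satisfies (\ref{eqn:tails}) for the other after scaling by $1-O(\varepsilon^3)$, and the eigenvalues of $M$ then change by factors $1+O(\varepsilon^3)$. By (\ref{eqn:chain}), (\ref{eqn:yes}) and (\ref{eqn:no}), knowing $O(\log N)$ bits of either value decides {\sc Partition}. Finally, $\sigma_L^2/\sigma_1^2=1+O(N^{-37})$. \fin

\subsection{Proof of Theorem \ref{thm:blocks}}

\mbox{}

{\it The algorithm is well defined}. For large $\tau$, $\Lambda_{l-1}(\tau)-\Lambda_l(\tau)-\tau$ is constant, while $\omega(\tau)\to-\infty$. So $\phi_l$ is eventually positive, and $\tau_l$ exists. Lemma \ref{lem:runs} gives $\phi_{l+1}\ge\phi_l$. Hence $\Phi_{l+1}(s)\ge\Phi_{l+1}(\tau_l)$ for $s\ge\tau_l$, and so $\tau_{l+1}\le\tau_l$.

Let $l^*$ be the last stage, so that $\tau_{l^*}>\tau_{l^*+1}=t_*$. If $l^*<L$, minimality at $t_*$ forces $\phi_{l^*+1}(t_*)\ge0$, which means that $U_{l^*+1}(t_*)$ is empty. Thus $P_{l^*}(t_*)=\emptyset$. This is also true if $l^*=L$.

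Before Step 2 of stage $l$, the unused ranks are $P_l(\tau_l)$ and the unused channels are $P_l(\tau_l)+l$. After it, they are $P_l(\tau_{l+1})$ and $P_l(\tau_{l+1})+l$. This follows by induction from Lemma \ref{lem:runs}. So every rank and every channel is used exactly once.

For $l\in\rng{1}{l^*}$ the minimizer $\tau_l$ is interior, so $\phi_l(\tau_l)=0$. Thus $U_l(\tau_l)$ has length $\tau_l-\omega(\tau_l)>0$. The ends of its components interlace, so (F3) provides the block of Step 4. The corresponding block of $M$ is $e^{\tau_l}I$ minus a matrix of rank one. By Lemma \ref{lem:runs}, its log-determinant is $|R_l|\tau_l$ minus the length of $U_l(\tau_l)$. Its log-eigenvalues are therefore $\tau_l$, repeated $|R_l|-1$ times, and $\omega(\tau_l)$.

\medskip
{\it Size of the blocks}. The sets $P_{l-1}(\tau)$ and $P_l(\tau)$ do not change when $\tau$ decreases slightly from $\tau_l$. For such $\tau$, Lemma \ref{lem:slope} gives
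\[
\phi_l'(\tau)=1-\omega'(\tau)-|R_l|\le\max(2,\gamma)-|R_l|.
\]
If the right side were at most $0$, then $\phi_l\ge0$ just to the left of $\tau_l$, and $\tau_l$ would not be the least minimizer. Hence $|R_l|<\max(2,\gamma)$, that is, $|R_l|\le d$.

\medskip
{\it Optimality}. Put $F(t):=\int_t^\infty\Psi=(1+e^t)^{1-\gamma}/(\gamma-1)$. The value $\Psi(s)$ is the integral of $|\Psi'(\tau)|$ over those $\tau\ge t_*$ with $\omega(\tau)<s<\tau$. By Fubini's theorem,
\[
F(t)=\int_{t_*}^\infty\min\{(\tau-t)_+,\ \tau-\omega(\tau)\}\,|\Psi'(\tau)|\,d\tau.
\]
Let $A$ have spectrum $y$, and let $t_i$ be as in Lemma \ref{lem:shift}. Let $k(\tau)$ count the $i$ with $t_i<\omega(\tau)$. By that lemma,
\begin{align}
\nonumber
\sum_i\min\{(\tau-t_i)_+,\ \tau-\omega(\tau)\}&=k(\tau)\,(\tau-\omega(\tau))+\sum_{i>k(\tau)}(\tau-t_i)_+\\
\label{eqn:layer}
&\ge k(\tau)\,(\tau-\omega(\tau))+\Lambda_{k(\tau)}(\tau)\\
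\nonumber
&=\Lambda_0(\tau)+\sum_{l=1}^{k(\tau)}\phi_l(\tau).
\end{align}
The function $k$ is nonincreasing and eventually zero. So $\{\tau\ge t_*:k(\tau)\ge l\}$ is a bounded, possibly empty, interval that starts at $t_*$. Integration gives
\begin{equation}
\label{eqn:lower}
\frac{\mathcal{C}(A)}{\gamma-1}=\sum_iF(t_i)\ge\int_{t_*}^\infty\Lambda_0(\tau)\,|\Psi'(\tau)|\,d\tau+\sum_{l=1}^L\Phi_l(\tau_l).
\end{equation}

We check that the output attains this bound. Its only log-eigenvalues $t_i$ below $t_*$ are $\omega(\tau_1),\ldots,\omega(\tau_{l^*})$. So $k(\tau)\ge l$ exactly when $\tau<\tau_l$. It remains to see that (\ref{eqn:layer}) is an equality for $\tau_{l+1}<\tau<\tau_l$, where $k(\tau)=l$.

Consider the blocks of Step 2 at stage $l$ with $D_j^l<\tau$, together with all blocks of later stages. They use exactly the ranks $P_l(\tau)$ and the channels $P_l(\tau)+l$, and all their $t_i$ are less than $\tau$. By taking determinants, their values $\tau-t_i$ add up to $\Lambda_l(\tau)$. In the other blocks every $t_i$ is at least $\tau$, apart from $\omega(\tau_1),\ldots,\omega(\tau_l)$, which are the $l$ smallest of all. So (\ref{eqn:layer}) and (\ref{eqn:lower}) are equalities. This proves the first statement.

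For the second statement, let $y$ be the spectrum of a solution of the design problem. Apply the first statement to $y+\eta(1,\ldots,1)$, and take a limit point of the outputs as $\eta\downarrow0$. The matrices with blocks of size at most $d$ form a closed set.

\medskip
{\it Sharpness}. Only $d\ge2$ needs a proof. As $\tau\to\infty$, we have $s:=-q(e^\tau)\to\gamma-1>d-1$ and $r:=q(e^{\omega(\tau)})\to1$. Fix $\tau$ with $s>(d-1)r$, and put $t^\circ:=(\omega(\tau),\tau,\ldots,\tau)\in\mathbb{R}^d$.

At $t^\circ$ the gradient of $\sum F(t_i)$ is $-\Psi(\tau)(1,\ldots,1)$. For $\xi\ne0$ with $\sum\xi_i=0$, the Hessian form is
\[
\Psi(\tau)\Big(s\sum_{i\ge2}\xi_i^2-r\xi_1^2\Big)\ge\Psi(\tau)\big(s-(d-1)r\big)\sum_{i\ge2}\xi_i^2>0.
\]
By the second-order sufficient condition, $t^\circ$ is a strict local minimizer of $\sum F(t_i)$ on the half-space $\sum t_i\le\sum t_i^\circ$.

Let $M^\circ:=e^\tau I-c\mathbf{1}\mathbf{1}^T$, where $c>0$ is chosen so that its log-spectrum is $t^\circ$. Let $\Sigma:=I+\varepsilon\dg(1,\ldots,d)$, and let $\alpha$ be the spectrum of $A^\circ:=\Sigma^{1/2}M^\circ\Sigma^{1/2}$. Let $A$ be any solution of the design problem, and let $t$ be the log-spectrum of $M(A)$.

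At $\varepsilon=0$, (F4) shows that $\alpha$ is the only optimal spectrum. By compactness, $t$ is as close to $t^\circ$ as we wish when $\varepsilon>0$ is small. By (F4) again, $\det A\le\det A^\circ$, with equality only if $A$ has spectrum $\alpha$. So $t$ lies in the half-space. Since $\mathcal{C}(A)\le\mathcal{C}(A^\circ)$, we conclude that $t=t^\circ$ and that $A$ has spectrum $\alpha$.

Suppose that $A$ splits into two blocks. Then one block of $M(A)$ is $e^\tau I$. So some $e^\tau\sigma_m^2$ is an eigenvalue of $A$, and hence of $A^\circ=e^\tau\Sigma-ww^T$, where $w=\sqrt c\,\Sigma^{1/2}\mathbf{1}$ has no zero entry. Let $v$ be a corresponding eigenvector of $A^\circ$. Coordinate $m$ of the eigenvalue equation gives $w^Tv=0$. Then $v$ is an eigenvector of $\Sigma$, and so a multiple of a coordinate vector. This contradicts $w^Tv=0$. \fin

\subsection{Proof of Theorem \ref{thm:fptas}}

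Rounding the states of a dynamic program is a standard device \cite{W}. Algorithm \ref{alg:spectrum} is what keeps the number of states polynomial. Constants in this proof depend on $\gamma$, and we may assume that $\eta$ is small. By (F1),
\begin{equation}
\label{eqn:scale}
A'\succeq cA,\ \ 0<c\le1\quad\Longrightarrow\quad\mathcal{C}(A')\le c^{1-\gamma}\mathcal{C}(A).
\end{equation}

\medskip
{\it Few intervals}. Call a set of ranks or channels {\it simple} if it is a union of at most $2d$ integer intervals. By Lemma \ref{lem:runs} and the bound $|R_l|\le d$, each of the sets $P_l(\tau_l)$ and $P_l(\tau_{l+1})$, $l\le l^*$, is a union of at most $d$ intervals. Let Step 2 place its blocks in increasing order of $j$. During that step the unused ranks have the form
\[
\big(P_l(\tau_{l+1})\cap\rng{1}{j}\big)\cup\big(P_l(\tau_l)\cap\rng{j+1}{L}\big),
\]
and the unused channels are a translate of this set. So the unused ranks and channels are simple throughout Algorithm \ref{alg:spectrum}.

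\medskip
{\it Rounding the spectrum}. Let $y$ be an optimal ordered spectrum, and put $\tilde y_m:=(1-\eta)y_m+\eta\alpha_L$. This vector is ordered and strictly positive. Its tail sums satisfy $\eta\alpha_L\le\tilde z_l\le T_l$ for $l<L$. Let $\tilde A$ be the output of Algorithm \ref{alg:spectrum} for $\tilde y$. By Theorem \ref{thm:blocks} and (\ref{eqn:scale}), $\mathcal{C}(\tilde A)\le(1+O(\eta))\min\mathcal{C}$.

Put $r:=1+\eta/L$. Let $\mathcal{Z}$ consist of the numbers $T_0r^{-i}$, $i\ge0$, that are at least $\eta\alpha_L/3$. This grid has polynomial size. For $l<L$, let $z_l'=c_l\tilde z_l$ be the largest grid point not exceeding $r^{-l}\tilde z_l$, and put $z_L':=0$. Then $r^{-l-1}<c_l\le r^{-l}$, so $c_l$ decreases with $l$. Hence $z_l'\le T_l$ and
\[
y_m':=z_{m-1}'-z_m'\ge c_{m-1}\tilde y_m\ge e^{-\eta}\tilde y_m.
\]
In each block of $\tilde A$, replace $\tilde y_m$ by $y_m'$ and keep the eigenvectors. By (\ref{eqn:scale}), the resulting matrix $A'$ has $\mathcal{C}(A')\le(1+O(\eta))\min\mathcal{C}$.

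\medskip
{\it The cost of one block}. Suppose that we are given at most $d$ positive rational eigenvalues and equally many channels. We can find a matrix with that spectrum, on those channels, whose cost is within a factor $1+O(\eta)$ of the least. Indeed, by Theorem \ref{thm:blocks} some best matrix is a direct sum of scalars and of pieces $x\Sigma_S-ww^T$. There is a bounded number of ways to distribute the eigenvalues and channels among the pieces, and we try them all.

Consider a piece with eigenvalues $\lambda_1\ge\cdots\ge\lambda_b$ and variances $s_1\ge\cdots\ge s_b$, where $b\ge2$. By (F1) and (F3), the possible values of $x$ are those with
\[
xs_1\ge\lambda_1\ge xs_2\ge\cdots\ge xs_b\ge\lambda_b.
\]
If there are any, they form an interval whose ends are rational and have ratio at most $\sigma_L^2/\sigma_1^2$. The piece costs
\[
(b-1)(1+x)^{1-\gamma}+\Big(1+x^{1-b}\prod_i\lambda_i/s_i\Big)^{1-\gamma}.
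\]
Changing $x$ by a factor at most $1+\eta$ changes this cost by a factor $1+O(\eta)$. So a geometric grid of polynomial size suffices, with the costs evaluated to relative accuracy $\eta$.

\medskip
{\it The dynamic program}. A state consists of a simple set $R$ of unused ranks, a simple set $S$ of equally many unused channels, and a stored value $z_l\in\mathcal{Z}$ for each $l\in\rng{1}{L-1}$ such that exactly one of $l,l+1$ lies in $R$. At most $4d$ values are stored, so there are polynomially many states.

A move removes a nonempty set $R'\subseteq R$ of at most $d$ ranks and equally many channels, in such a way that both remaining sets are simple. For $m\in R'$, it chooses from $\mathcal{Z}$ those of $z_{m-1},z_m$ that are not already stored, with the convention $z_L=0$. The choices must satisfy (\ref{eqn:tails}) and $z_{m-1}>z_m$. The move pays the cost of the block found above for the eigenvalues $z_{m-1}-z_m$, $m\in R'$, on the removed channels. There are polynomially many moves from each state. A cheapest path from the full state to the empty state is therefore found in polynomial time.

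Along any path each $z_l$ is chosen once, when the first rank adjacent to it is removed. So the path describes a block diagonal matrix whose eigenvalues, listed by rank, are positive and satisfy (\ref{eqn:tails}). Raising the eigenvalue of rank $1$ makes this matrix admissible and does not increase its cost. The blocks of $A'$, taken in the order of Algorithm \ref{alg:spectrum}, determine one such path. Hence the cheapest path costs at most $(1+O(\eta))\min\mathcal{C}$. Dividing $\eta$ by a constant completes the proof. \fin

\end{document}
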